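\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newcommand{\vp}{{\mathbf p}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vy}{{\mathbf y}}
\newcommand{\ve}{{\mathbf e}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\E}{{\mathsf E}}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{On short proofs and corrections of the ergodicity bounds for an
inhomogeneous $M_t|M_t|S$ queue with catastrophes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We give elementary proofs of the ergodicity results of
Zeifman, Korotysheva and Korolev for the $M_t|M_t|S$ queue with bounded
intensities and state-dependent catastrophes. Their theorem on large
catastrophe rates follows, with a better rate, from one identity; one
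constant has to be changed in an exceptional case. Their general criterion
and their exponent for large service rates are false as stated. We give
counterexamples and prove corrected versions.

\section{Introduction}

Convergence rates of nonstationary queues are usually estimated by the
logarithmic norm in a weighted sequence space, see \cite{z95,gz04}. The
$M_t|M_t|S$ queue with catastrophe rates depending on the state was
considered in \cite{z09} and then in \cite{zkk}. The main result of
\cite{zkk} is weak ergodicity, with a limiting mean and explicit bounds.
It is given as a general criterion (Theorem 1), for large catastrophe
rates (Theorem 2) and for large service rates (Theorem 3), and is applied
to truncations (Theorem 4). The proof eliminates one coordinate,
conjugates the remaining system by an infinite triangular matrix, and
computes a logarithmic norm.

That computation omits the terms containing differences of neighbouring
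catastrophe rates, and the later estimates treat all servers as busy. As a
result, not everything in \cite{zkk} can be proved as printed, see
Section 4. We keep the numbering of its theorems and prove the following.
\begin{itemize}
\item Theorem 1 is the general criterion with the omitted terms restored
and the weights of the norm shifted by one index. Its rate is the best
possible for contraction in that norm. It is the printed rate when
catastrophes do not depend on the state.
\item Theorem 2 holds under the printed hypotheses, and its proof does not
use Theorem 1. It implies both printed bounds, except for the bound on the
mean with one initial customer and $\varepsilon>4$, which is false at $t=0$.
\item Theorem 3 gives weak ergodicity and the limiting mean under the
printed hypothesis, with bounds of the printed form but other constants.
The printed exponent is obtained when $(S-1)\varepsilon\le1$ and
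catastrophes do not depend on the state. Neither restriction can simply be
dropped.
\item Theorem 4 gives the truncation bounds with smaller constants, under
the hypothesis corrected as in Theorem 1.
\end{itemize}

The simplest earlier treatment of large catastrophe rates known to us is
that of \cite{z17,z20}. There the least catastrophe rate is subtracted from
the top row of the Kolmogorov system. This gives the first bound in
(\ref{cat}) below. For the mean, the new system is estimated in a weighted
space by a logarithmic norm or a differential inequality. We borrow the
subtraction, and observe that the new matrix is, up to a multiple of the
identity, the matrix of another queue. No weights and no operator estimates
are then needed: it suffices to count arrivals. The identity behind this
is a time-dependent form of the decomposition of a process with restarts,
cf.\ \cite{apz}.

For homogeneous birth-death processes without catastrophes, the
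contraction in Theorem 1 and its sharpness are known by coupling
\cite{chen} and by a Feynman--Kac intertwining \cite{cj}. For finite chains,
\cite{zk} avoids the logarithmic norm by assuming that the transformed
matrix is nonnegative off the diagonal. We retain the elementary
calculation underlying these works, but after it we use only the triangle
inequality in the Picard series. This needs no sign condition and no
existence theory in a weighted space. Adding a multiple of the identity is
Jensen's uniformization \cite{jensen}, and testing contraction on
neighbouring states is the idea of path coupling \cite{bd}. In Theorem 3
we use the standard coupling at the time when a dominating process
empties, see, for instance, \cite{lmt}.

Let $X(t)$, $t\ge0$, be a birth-death-catastrophe process on
$\{0,1,\dots\}$. From the state $k$ it jumps to $k+1$, $k-1$ and $0$ at
measurable rates $\lambda_k(t)$, $\mu_k(t)$ and $\xi_k(t)$, where
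$\mu_0=\xi_0=0$. As in \cite{zkk}, we assume throughout that
$$
\lambda_k(t)+\mu_k(t)+\xi_k(t)\le L<\infty
$$
for all $k$ and almost all $t$. By {\it the queue} we mean the case
$\lambda_k(t)=\lambda(t)$, $\mu_k(t)=\min(k,S)\mu(t)$. Catastrophes are
{\it state-independent} if $\xi_1=\xi_2=\cdots$.

Write $\|\cdot\|$ for the $l_1$-norm and $\ve_0,\ve_1,\dots$ for the unit
vectors, and put $\vv_k=\ve_{k+1}-\ve_k$, $\vv_{-1}=0$. The distribution
$\vp(t)$ of $X(t)$ is the unique solution in $l_1$ of $\vp'=A(t)\vp$ with
the given initial value. Here $\|A(t)\|\le2L$ and
\begin{equation}\label{A}
A\ve_k=\lambda_k\vv_k-\mu_k\vv_{k-1}-\xi_k(\vv_0+\dots+\vv_{k-1}).
\end{equation}
Let $\vp^{(k)}(t)$ and $E_k(t)\le k+Lt$ be the distribution and the mean of
$X(t)$ given $X(0)=k$.

The process is {\it weakly ergodic} if $\|\vp^*(t)-\vp^{**}(t)\|\to0$ for
any two initial distributions. By linearity and dominated convergence it
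is enough that $\|\vp^{(k)}(t)-\vp^{(0)}(t)\|\to0$ for each $k$. It has the
{\it limiting mean} $E_0(t)$ if $E_k(t)-E_0(t)\to0$ for each $k$. Given
$\varepsilon>0$, we always write $\delta=1+\varepsilon$.

\section{Ergodicity bounds}

Fix weights $1=d_0\le d_1\le\cdots$, and put $G_k=d_0+\dots+d_{k-1}$, with
$G_0=G_{-1}=d_{-1}=0$. For $\vx\in l_1$ with zero sum let
$$
u_k(\vx)=\sum_{i>k}x_i,\qquad
\|\vx\|_d=\sum_{k\ge0}d_k|u_k(\vx)|\in[0,\infty].
$$
Note that $u_j(\vv_k)$ is $1$ for $j=k$ and $0$ otherwise. If
$\|\vx\|_d<\infty$, then $\vx=\sum_k u_k(\vx)\vv_k$ in $l_1$, so
$\|\vx\|\le2\|\vx\|_d$. Each $u_k$ is continuous on $l_1$. By Tonelli's
theorem, $\|\cdot\|_d$ therefore obeys the triangle inequality for series
and integrals that converge in $l_1$.

Put $\Delta_k=\xi_k-\xi_{k+1}$ and $\alpha(t)=\inf_{k\ge0}\alpha_k(t)$, where
\begin{equation}\label{alpha}
\alpha_k=\lambda_k+\mu_{k+1}+\xi_{k+1}-\frac{d_{k+1}}{d_k}\lambda_{k+1}
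-\frac{d_{k-1}}{d_k}|\mu_k+\Delta_k|-\frac{G_{k-1}}{d_k}|\Delta_k|.
\end{equation}
The expression in \cite{zkk} is (\ref{alpha}) with $\Delta_k$ replaced by
zero.

\begin{theorem}\label{t1}
Let $X(t)$ be a birth-death-catastrophe process for which $\alpha$ is
locally integrable and $\int_0^\infty\alpha(t)\,dt=+\infty$. Then $X(t)$ is
weakly ergodic and has the limiting mean. For $t\ge s\ge0$ and any initial
conditions,
\begin{align}
\|\vp^*(t)-\vp^{**}(t)\|_d&\le
e^{-\int_s^t\alpha}\,\|\vp^*(s)-\vp^{**}(s)\|_d,\label{b1}\\
\|\vp^*(t)-\vp^{**}(t)\|&\le
2e^{-\int_s^t\alpha}\sum_{i\ge1}G_i|p_i^*(s)-p_i^{**}(s)|,\label{b2}\\
|E_k(t)-E_0(t)|&\le G_k\,e^{-\int_0^t\alpha}.\label{b3}
\end{align}
\end{theorem}

\begin{proof}
Subtracting two consecutive equations (\ref{A}) gives
\begin{equation}\label{Av}
\begin{split}
A\vv_k={}&\lambda_{k+1}\vv_{k+1}-(\lambda_k+\mu_{k+1}+\xi_{k+1})\vv_k\\
&+\mu_k\vv_{k-1}+\Delta_k(\vv_0+\dots+\vv_{k-1}).
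\end{split}
\end{equation}
Let $P=A+2LI$. The coefficient of $\vv_k$ in $P\vv_k$ is nonnegative, so
$\|P\vv_k\|_d=(2L-\alpha_k)d_k$. Hence
$\|P\vx\|_d\le(2L-\alpha)\|\vx\|_d$ whenever $\|\vx\|_d<\infty$.

Let $\vx=\vp^*-\vp^{**}$; we may assume $\|\vx(s)\|_d<\infty$. The function
$e^{2L(t-s)}\vx(t)$ solves $\vy'=P\vy$, so in $l_1$
$$
e^{2L(t-s)}\vx(t)=\sum_{n\ge0}\ \int_{s<t_1<\dots<t_n<t}
P(t_n)\cdots P(t_1)\vx(s)\,dt_1\cdots dt_n.
$$
The $n$th term has $d$-norm at most
$\frac1{n!}\bigl(\int_s^t(2L-\alpha)\bigr)^n\|\vx(s)\|_d$. Summing over $n$
proves (\ref{b1}).

Since $\vx=\sum_{i\ge1}x_i(\ve_i-\ve_0)$ and $\|\ve_i-\ve_0\|_d=G_i$, we get
(\ref{b2}). Since $E_k-E_0=\sum_ju_j(\vp^{(k)}-\vp^{(0)})$, we get
(\ref{b3}). These two bounds give weak ergodicity and the limiting mean.
\end{proof}

\begin{remark}\upshape
Theorem \ref{t1} loses nothing: if (\ref{b1}) holds for all $s\le t$ and
all initial conditions with a locally integrable $\beta$ in place of
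$\alpha$, then $\beta\le\alpha$ almost everywhere. Indeed, let $s$ be a
Lebesgue point of $\beta$ and of all the rates, and take $\vx(s)=\vv_k$.
Keeping only $u_0,\dots,u_{k+1}$ in the norm, we obtain from (\ref{Av})
that $\|\vx(s+h)\|_d\ge d_k(1-h\alpha_k(s))+o(h)$. Thus
$\beta(s)\le\alpha_k(s)$.

The norm in \cite{zkk} gives $u_k$ the weight $d_{k+1}$, although its
formula for $\alpha_k$ corresponds to the weight $d_k$. To work in that
norm, apply Theorem \ref{t1} to the sequence $d_{k+1}/d_1$. For geometric
weights this changes nothing.
\end{remark}

We turn to the queue.

\begin{theorem}\label{t2}
Let the queue have catastrophe rates $\xi_k(t)=\zeta_k\xi(t)$, where
$\zeta=\inf_{k\ge1}\zeta_k>0$. Suppose that for some $\varepsilon>0$
$$
\int_0^\infty(\zeta\xi(t)-\varepsilon\lambda(t))\,dt=+\infty
$$
$($large catastrophe rates$)$. Then $X(t)$ is weakly ergodic and has the
limiting mean. With $B(t)=\int_0^t\zeta\xi$ and $\Lambda(t)=\int_0^t\lambda$,
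we have for all $k$ and $t$
\begin{equation}\label{cat}
\|\vp^{(k)}(t)-\vp^{(0)}(t)\|\le2e^{-B(t)},\quad
|E_k(t)-E_0(t)|\le(k+\Lambda(t))e^{-B(t)}.
\end{equation}
\end{theorem}

\begin{proof}
Let a tilde refer to the same queue with catastrophe rates
$\xi_i-\zeta\xi\ge0$, $i\ge1$. Then
$(A-\tilde A)\ve_i=\zeta\xi(\ve_0-\ve_i)$ for every $i\ge0$. So
$A=\tilde A-\zeta\xi I$ on vectors with zero sum, and hence
$$
\vp^{(k)}(t)-\vp^{(0)}(t)
=e^{-B(t)}\bigl(\tilde\vp^{(k)}(t)-\tilde\vp^{(0)}(t)\bigr).
$$
The two probability vectors on the right are at distance at most $2$.
Their means lie in $[0,k+\Lambda(t)]$, because a customer in the system
was either present initially or has arrived since. This is (\ref{cat}).
Both bounds tend to zero, since
$k+\Lambda\le(k+\varepsilon^{-1})e^{\varepsilon\Lambda}$ and
$B-\varepsilon\Lambda\to+\infty$.
\end{proof}

The bounds stated in \cite[Theorem 2]{zkk} follow by arithmetic.

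\begin{corollary}
Under the assumptions of Theorem \ref{t2}, put $W=\inf_{i\ge1}\delta^i/i$
and $C_k=4\delta^k/(\varepsilon W)$. Then
$$
\|\vp^{(k)}(t)-\vp^{(0)}(t)\|\le
4\delta^k\varepsilon^{-1}e^{-\int_0^t(\zeta\xi-\varepsilon\lambda)}.
$$
Unless $k=1$ and $\varepsilon>4$, we also have
$$
|E_k(t)-E_0(t)|\le C_k\,e^{-\int_0^t(\zeta\xi-\varepsilon\lambda)}.
$$
In the excluded case this fails at $t=0$, and holds with $1$ in place of
$C_1$.
\end{corollary}

\begin{proof}
We may assume $k\ge1$. The first bound follows from $\delta^k\ge\varepsilon$.
For the second, $k+\Lambda\le Ce^{\varepsilon\Lambda}$ whenever
$C\ge\max(k,\varepsilon^{-1})$. From $W\le\delta$ and Bernoulli's inequality,
$C_k\ge4\delta^{k-1}/\varepsilon\ge4/\varepsilon+4(k-1)$, which suffices
outside the excluded case. In that case $C=1$ works, while $W=\delta$ and
$C_1=4/\varepsilon<1=E_1(0)-E_0(0)$.
\end{proof}

\begin{theorem}\label{t3}
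Let the queue have arbitrary catastrophe rates. Suppose that for some
$\varepsilon>0$
$$
H(t)=\int_0^t(S\mu-\delta\lambda)\to+\infty\quad\mbox{as }t\to\infty
$$
$($large service rates$)$. Then $X(t)$ is weakly ergodic and has the
limiting mean. There are $C,\theta>0$, depending only on $S$ and
$\varepsilon$, such that for all $k$ and $t$
\begin{equation}\label{serv}
\|\vp^{(k)}(t)-\vp^{(0)}(t)\|\le2C\delta^ke^{-\theta H(t)},\quad
|E_k(t)-E_0(t)|\le C\delta^ke^{-\theta H(t)}.
\end{equation}
If $(S-1)\varepsilon\le1$ and catastrophes are state-independent, one can
take $\theta=\varepsilon/\delta$ and $C=1/\varepsilon$.
\end{theorem}

The value $\theta=\varepsilon/\delta$ is the one printed in \cite{zkk}. With
$C=1/\varepsilon$ the prefactors are at most the printed ones for
$\varepsilon\le3$, which follows from $(S-1)\varepsilon\le1$ when $S\ge2$.

\medskip

\begin{proof}
For state-independent catastrophes and $d_k=\delta^k$, formula
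(\ref{alpha}) reads
$\alpha_k=\xi_1+\mu_{k+1}-\mu_k/\delta-\varepsilon\lambda$. Hence
\begin{equation}\label{geo}
\alpha=\xi_1+\min(1,S\varepsilon/\delta)\,\mu-\varepsilon\lambda.
\end{equation}
If $(S-1)\varepsilon\le1$, the minimum is $S\varepsilon/\delta$. As
$G_k\le\delta^k/\varepsilon$, Theorem \ref{t1} gives the last assertion.

In the general case we drive all copies of the queue by the same three
independent Poisson flows. Arrivals have rate $\lambda$. Service attempts
have rate $S\mu$ and carry independent uniform labels in $\{1,\dots,S\}$.
An attempt with label $j$ removes a customer if at least $j$ are present,
and is {\it wasted} otherwise. Finally, a point $(t,z)$ of a unit-rate flow
on $[0,\infty)\times[0,L]$ empties a queue of length $i$ if $z<\xi_i(t)$.

Let $Y$ start from $k$, ignore catastrophes, and stop when it reaches $0$.
Arrivals and attempts preserve order. So $Y$ dominates the queues started
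from $k$ and from $0$ up to that time, and from then on they coincide.
Thus they always differ by at most $Y(t)$, and it suffices to show that
$\E Y(t)\le C\delta^ke^{-\theta H(t)}$.

Take an integer $m>S$ and put $c=S^{-m}/m$. Let $V(0)=0$ and $V(y)=e^{cy}$
for $y\ge1$. Condition on the times of the $N$ arrivals and $R$ attempts in
$[0,t]$, and cut $[0,t]$ into blocks after every $m$th attempt. Consider a
block with $n$ arrivals and $r\le m$ attempts, in which $Y$ goes from a
given $y$ to $y'$. We claim that, averaging over its labels,
\begin{equation}\label{block}
\E V(y')\le V(y)\,e^{c(n-r+S)}.
\end{equation}
This is clear for $y=0$. For $y\ge1$, consider the walk that starts at $y$,
steps up at each arrival and steps down at each attempt.
\begin{itemize}
\item Suppose that the walk stays positive. Then $Y$ is the walk plus the
number of attempts wasted so far in the block. Once this number is $S-1$,
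$Y$ stays at least $S$ and nothing more is wasted. So $y'\le y+n-r+S-1$.
\item Suppose that the walk reaches $0$. With probability at least
$S^{-m}=cm$ all labels equal $1$, and then $y'=0$. In any case
$y'\le y+n$. So $\E V(y')\le(1-cm)e^{c(y+n)}\le e^{c(y+n-r)}$.
\end{itemize}
This proves (\ref{block}). There are at most $R/m+1$ blocks, and $N,R$ are
independent Poisson variables. Therefore, with $\theta=1-e^{-c(1-S/m)}$,
\begin{align*}
c\,\E Y(t)\le\E V(Y(t))&\le e^{c(k+S)}\,\E e^{cN-c(1-S/m)R}\\
&=e^{c(k+S)}\exp\int_0^t\bigl((e^c-1)\lambda-\theta S\mu\bigr).
\end{align*}
As $m\to\infty$, we have $c\to0$ and $(e^c-1)/\theta\to1$. Choose $m$ with
$e^c\le\delta$ and $e^c-1\le\delta\theta$. Then (\ref{serv}) holds with
$C=e^{cS}/c$.
\end{proof}

\section{Truncations}

Let $X_n(t)$, $n\ge1$, be the process on $\{0,\dots,n\}$ obtained by
suppressing births at $n$, and let $\vp_n(t)$ be its distribution. Suppose
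that for some $M,a>0$
\begin{equation}\label{exp}
e^{-\int_s^t\alpha}\le Me^{-a(t-s)},\qquad 0\le s\le t.
\end{equation}

\begin{theorem}\label{t4}
Assume the hypotheses of Theorem \ref{t1} and (\ref{exp}). Let
$X(0)=X_n(0)=j\le n$ and $K=MG_j+LM/a$. Then for all $t\ge0$
\begin{equation}\label{tr}
\|\vp(t)-\vp_n(t)\|\le\frac{2LtK}{G_n},\qquad
|\E X(t)-\E X_n(t)|\le\frac{(n+1)LtK}{G_n}.
\end{equation}
\end{theorem}

\begin{proof}
The vector $\vy=\vp-\ve_0$ solves $\vy'=A\vy+\lambda_0\vv_0$. Variation of
constants, (\ref{b1}) and (\ref{exp}) give
\begin{equation}\label{tail}
G_n\Pr\{X(t)\ge n\}\le\|\vy(t)\|_d\le K.
\end{equation}
So the number $J$ of births in $[0,t]$ from states $\ge n$ satisfies
$\E J\le LtK/G_n$. Run $X$ and $X_n$ together until the first such birth.
If $J=0$, they agree at time $t$. Otherwise both lie in $[0,n+J]$. Hence
$\Pr\{X(t)\ne X_n(t)\}\le\E J$ and $|X(t)-X_n(t)|\le(n+1)J$.
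\end{proof}

For the sequence $d_{k+1}/d_1$ of Remark 1 we have
$K/G_n\le(Mjd_{j+1}+LMd_1/a)/d_n$. The denominator $nW_n$ in
\cite[Theorem 4]{zkk} is at most $d_n$. So (\ref{tr}) gives the bounds
stated there, with $2$ and $1$ in place of $8$ and $3$.

\begin{corollary}
For the queue with arbitrary catastrophe rates, the bounds (\ref{tr}) hold
with $d_k=\delta^k$, provided that (\ref{exp}) holds with $\alpha$ replaced
by
$$
\inf_{k\ge1}\xi_k+\min(1,S\varepsilon/\delta)\,\mu-\varepsilon\lambda.
$$
\end{corollary}

\begin{proof}
Only the bound on $\Pr\{X(t)\ge n\}$ in (\ref{tail}) is needed. By
(\ref{geo}) it holds for the queue with the state-independent catastrophe
rate $\inf_{k\ge1}\xi_k$. That queue dominates $X$ in the construction used
for Theorem \ref{t3}.
\end{proof}

This contains Corollary 2 of \cite{zkk}. It gives the bounds of Corollary 3
there under the hypothesis above in place of the printed one.

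\section{Examples}

{\bf 1.} The convergence bounds in the example of \cite{zkk} remain valid.
There $S=10^{12}$, $\lambda=1+\sin2\pi t$, $\mu=3+2\cos2\pi t$ and
$\xi_k=(1+1/k)\xi$, where $\xi=1-\sin2\pi t$. Take $d_k=2^k$. For $k\ge1$
we have $\Delta_k=\xi/(k(k+1))\ge0$. The new terms in (\ref{alpha}) thus
lower $\alpha_k$ by $G_k\Delta_k/d_k\le\Delta_k\le\xi_{k+1}-\xi$. Hence
$\alpha\ge\mu+\xi-\lambda$ and $\int_0^t\alpha\ge3t-1$, so that
$$
\|\vp^{(k)}(t)-\vp^{(0)}(t)\|\le2^{k+3}e^{-3t},\qquad
|E_k(t)-E_0(t)|\le2^{k+2}e^{-3t}.
$$

{\bf 2.} Without the terms $\Delta_k$, Theorem \ref{t1} is false. Let
$\lambda_1=1$, $\xi_1=3$, $\xi_k=1$ for $k\ge3$, and let all other rates be
zero. For $d_k=2^k$, the expression in \cite{zkk} equals $1$ for every $k$.
But the states $0$ and $2$ are both absorbing, so the process is not weakly
ergodic.

\smallskip

{\bf 3.} The value $\theta=\varepsilon/\delta$ in (\ref{serv}) fails
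whenever $(S-1)\varepsilon>1$. Take $\lambda=0$, $\mu=1$ and no
catastrophes. Then $\|\vp^{(1)}(t)-\vp^{(0)}(t)\|=2e^{-t}$, whereas the
claimed decay rate is $S\varepsilon/\delta>1$.

\smallskip

{\bf 4.} With state-dependent catastrophes, this value can fail even when
$(S-1)\varepsilon\le1$. Take $S=61$, $\varepsilon=1/60$, $\lambda=15$,
$\mu=1$, and
$$
\xi_1=\tfrac{2339}{2},\qquad\xi_2=\tfrac{17}{80},\qquad\xi_3=0,\qquad
\xi_k=\tfrac13\quad(k\ge4).
$$
For $f=(0,1,80,90,90,\dots)^T$, direct substitution gives
$(A^Tf)_k=15-f_k/2$ for every $k$. Therefore
$f^T(\vp^{(1)}(t)-\vp^{(0)}(t))=e^{-t/2}$, and
$$
\|\vp^{(1)}(t)-\vp^{(0)}(t)\|\ge e^{-t/2}/90.
$$
Theorem 3 of \cite{zkk} would give $O(e^{-3t/4})$. So would its Theorem 1
with $d_k=\delta^k$, which shows that the correction (\ref{alpha}) is needed
for the queue itself.

\end{document}
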